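\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand\wh[1]{\widehat{#1}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}

\title[Sharp moment conditions for principal eigenvectors]{Sharp moment conditions for the principal eigenvectors of random Markov matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the continuous-time random walk on the complete digraph with $n$ vertices whose jump rates are products of a vertex weight and an i.i.d.\ edge weight. Its invariant distribution has two natural approximations, by the reciprocal exit rates and by the reciprocal vertex weights. The larger of the two total variation errors is known to vanish a.s.\ when the edge weights have finite variance. We find necessary and sufficient conditions. For $1\le p<2$, the error is a.s.\ $o(n^{-(1-1/p)})$ for every i.i.d.\ sequence of vertex weights independent of the edge weights if and only if the edge weights have a finite $p$-th moment. In particular, a finite mean is enough for convergence. For $2\le p<4$, the same equivalence holds with arbitrary vertex weights and the rate $o(n^{-(1-2/p)})$. Under a finite fourth moment we determine the worst-case error asymptotically, including the constant. Finally, the error vanishes in probability for all vertex weights independent of the edge weights if and only if the truncated mean of the edge weights is slowly varying. The same condition characterizes a.s.\ asymptotic uniformity of the invariant distribution of the discrete-time walk, which answers a question of Calvert, den Hollander, and Randall.
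\end{abstract}

\maketitle

\section{Introduction and main results}

\noindent
{\bf Background.} Let $A$ be an $n\times n$ matrix of non-negative random weights, and let $D$ be the diagonal matrix that lists its row sums. Then
\[
Q=A-D \qquad\text{and}\qquad P=D^{-1}A
\]
are the generator of a continuous-time walk and the kernel of a discrete-time walk on $[n]$. The spectra of these matrices have been studied for light-tailed weights \cite{BCC12,BCC14} and for heavy-tailed ones \cite{BCCP17}. Their principal left eigenvectors are the invariant distributions $\pi_Q$ and $\pi_P$. In the absence of reversibility there is no tractable formula for them, so one looks for approximations.

Bordenave, Caputo, and Chafa\"i asked whether $\pi_P$ is asymptotically uniform for i.i.d.\ weights \cite{BCC12}, and proved that $\pi_Q$ is, given four moments \cite{BCC14}. Calvert, den Hollander, and Randall \cite{CHR25} established both facts with two moments. Their main theorem allows each row of $A$ to be multiplied by an arbitrary vertex weight. It shows that, given more than four moments, $\pi_Q$ is nearly proportional to the reciprocal exit rates and to the reciprocal vertex weights. Calvert \cite{Cal26} has since reduced this hypothesis to finite variance. The question of which conditions are necessary was posed in \cite{CHR25}, together with the specific question of whether $\pi_P$ can be asymptotically uniform when the variance is infinite.

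\medskip\noindent
{\bf Goal.} We extend the approximation of $\pi_Q$ to edge weights of infinite variance and identify exactly when it holds. There turn out to be three thresholds, depending on the class of vertex weights and on the mode of convergence: finite variance, finite mean, and slowly varying truncated mean.

\medskip\noindent
{\bf Model.} We use the model of \cite{CHR25}. The edge weights $(X_{i,j})_{i,j\ge1}$ are independent copies of a non-degenerate random variable $X\ge0$. The vertex weights $\theta=(\theta_i)_{i\ge1}$ are positive and may be random, and
\[
A_{i,j}=\theta_iX_{i,j},\qquad i,j\in[n].
\]
Suppressing the dependence on $n$, write
\[
R_i=\sum_{j\in[n]\setminus\{i\}}X_{i,j},\qquad T_i=\sum_{j\in[n]\setminus\{i\}}X_{j,i}.
\]
The exit rate of $i$ is $q_i=\theta_iR_i$. The jump chain has kernel $\wh Q_{i,j}=\ind\{i\ne j\}X_{i,j}/R_i$, which does not involve $\theta$, and $\pi_Q(i)\propto\pi_{\wh Q}(i)/q_i$. Let $u$ be the uniform distribution on $[n]$, and define probability vectors on $[n]$ by $\nu_q(i)\propto1/q_i$ and $\nu_\theta(i)\propto1/\theta_i$. The error that we study is
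\[
\Delta_n(\theta)=\max\big\{\|\pi_Q-\nu_q\|_{\TV},\ \|\pi_Q-\nu_\theta\|_{\TV}\big\},
\]
where $\|\cdot\|_{\TV}$ is half the $\ell^1$ norm. The main theorem of \cite{CHR25} states that, if $\E X^p<\infty$ with $p>4$, then $\Delta_n(\theta)=O(n^{-a})$ a.s.\ for every $a<\min\{\frac12,1-\frac4p\}$. The results of \cite{Cal26} give $\Delta_n(\theta)=o(1)$ a.s.\ when $p=2$, and every exponent $a<\min\{\frac12,1-\frac2p\}$ when $p>2$.

\begin{remark}\label{rem:conv}
By Lemma~\ref{lem:paths} below, a.s.\ all the $R_i$ are positive and $Q$, $P$, $\wh Q$ are irreducible once $n$ is large. Statements about invariant distributions refer to such $n$. To have $P$ and $\wh Q$ defined everywhere, we let the walk choose uniformly among its permitted targets from any vertex whose normalizing row sum is zero.
\end{remark}

\medskip\noindent
{\bf Main results.} Call $\theta$ \emph{tame} if it is independent of the edge weights and
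\begin{equation}\label{eq:tame}
\sup_{m\ge1}\ \sum_{m<i\le2m}\E\left(\frac{\theta_i^{-1}}{\theta_1^{-1}+\dots+\theta_i^{-1}}\right)<\infty .
\end{equation}
Every i.i.d.\ sequence satisfies \eqref{eq:tame}, however heavy its tails, because the $i$-th term equals $1/i$. So does every deterministic sequence with $\sum_{i\le2m}\theta_i^{-1}=O(\sum_{i\le m}\theta_i^{-1})$. This covers all non-decreasing sequences and all powers $\theta_i=i^\gamma$, $\gamma\in\mathbb R$.

\begin{theorem}\label{thm:tame}
\textup{(a)} Let $1\le p<2$. If $\E X^p<\infty$ and $\theta$ is tame, then
\begin{equation}\label{eq:MZ}
\Delta_n(\theta)=o\big(n^{-(1-1/p)}\big)\quad\mathrm{a.s.}
\end{equation}
Conversely, if \eqref{eq:MZ} holds when the $\theta_i$ are squares of i.i.d.\ uniform variables on $(0,1)$, independent of the edge weights, then $\E X^p<\infty$.

\textup{(b)} If $\E X^2<\infty$ and $\theta$ is tame, then $\Delta_n(\theta)=O\big(\sqrt{(\log\log n)/n}\,\big)$ a.s.
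\end{theorem}

Thus a finite mean suffices for a.s.\ convergence with tame vertex weights, and a finite variance already gives every exponent below $\frac12$. Even for $\theta\equiv1$, part (b) improves the bound $O(\sqrt{(\log n)/n})$ that \cite{BCC14} obtains from four moments.

The next theorem shows that some restriction on $\theta$ is unavoidable below two moments, and gives the optimal rates when there is no restriction. The suprema are over $\theta\in(0,\infty)^n$.

\begin{theorem}\label{thm:sup}
\textup{(a)} Let $2\le p<4$ and $t_n=n^{-(1-2/p)}$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\E X^p<\infty$;
\item[(ii)] $\sup_\theta\|\pi_Q-\nu_q\|_{\TV}=o(t_n)$ a.s.;
\item[(iii)] $\sup_\theta\|\pi_Q-\nu_\theta\|_{\TV}=o(t_n)$ a.s.;
\item[(iv)] $\Delta_n(\theta)=o(t_n)$ a.s.\ for the sequence $\theta_i=2^{-i}$.
\end{enumerate}

\textup{(b)} If $\E X^4<\infty$, and $X$ has mean $\mu$ and variance $\sigma^2$, then a.s.
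\[
\sup_\theta\|\pi_Q-\nu_q\|_{\TV}\sim\frac\sigma\mu\sqrt{\frac{\log n}{2n}},\qquad
\sup_\theta\|\pi_Q-\nu_\theta\|_{\TV}\sim\frac\sigma\mu\sqrt{\frac{\log n}{n}} .
\]
\end{theorem}

The sufficiency of (i) for $p=2$ is due to Calvert \cite{Cal26}, and for $2<p<4$ it adds only the endpoint exponent to that work. The converses and the constants in (b) are the main new content of Theorem~\ref{thm:sup}. We note that \cite{Cal26} also permits dependence between $X_{i,j}$ and $X_{j,i}$, which we do not consider.

Our last result goes below the first moment. Let $\ell(x)=\E(X\wedge x)$ be the truncated mean. It is \emph{slowly varying} if $\ell(cx)/\ell(x)\to1$ as $x\to\infty$ for each $c>0$.

\begin{theorem}\label{thm:slow}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\ell$ is slowly varying;
\item[(ii)] $\Delta_n(\theta)\to0$ in probability for every $\theta$ independent of the edge weights;
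\item[(iii)] $\Delta_n(\theta)\to0$ a.s.\ for $\theta\equiv1$;
\item[(iv)] $\|\pi_P-u\|_{\TV}\to0$ a.s.
\end{enumerate}
The equivalence persists if \textup{(iii)} or \textup{(iv)} is required only in probability.
\end{theorem}

Condition (i) holds whenever $\E X<\infty$, so the uniformity of $\pi_P$ does not require a second moment. It does not require a first moment either: if $\P(X>x)\sim cx^{-\alpha}$ with $c,\alpha>0$, then (i) holds exactly when $\alpha\ge1$.

The approximations of $\pi_Q$ for general vertex weights in \cite{CHR25,Cal26} rest on showing that $n\pi_{\wh Q}(i)\to1$ uniformly in $i$. By Theorem~\ref{thm:sup}, this is false when the variance is infinite. We instead bound the error at each vertex by a sum over self-avoiding paths of heavy edges that end there. The bound can be large at some vertices, but a tame $\nu_\theta$ is unlikely to give much mass to them. Theorem~\ref{thm:slow} needs a different argument, based on collisions of independent walks.

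\medskip\noindent
{\bf Open problems.} The converses for $\pi_Q$ in Theorems~\ref{thm:tame} and~\ref{thm:slow} concern $\Delta_n(\theta)$, that is, both approximations together. Do they hold for $\nu_q$ and $\nu_\theta$ separately, as in Theorem~\ref{thm:sup}? It would also be interesting to extend Theorem~\ref{thm:tame} to the dependent pairs of \cite{Cal26}, and to find the a.s.\ rate for vertex weights that decay faster than any power but slower than exponentially.

\medskip\noindent
{\bf Organization.} Section~\ref{sec:est} collects estimates that are used throughout. Sections~\ref{sec:tame}, \ref{sec:sup}, and~\ref{sec:slow} prove Theorems~\ref{thm:tame}, \ref{thm:sup}, and~\ref{thm:slow}, respectively. The central estimate is Lemma~\ref{lem:key}.

\section{Estimates of edge weights and row sums}\label{sec:est}

The letter $N$ always denotes a power of $2$, and $\sum_N$ is a sum over all sufficiently large powers of $2$. We write $\bar F(x)=\P(X>x)$. Let $X_1,X_2,\dots$ be independent copies of $X$, let $S_n=X_1+\dots+X_n$, and let $S_n'$ be an independent copy of $S_n$. Nothing in this section requires a moment assumption.

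Since $R_1,\dots,R_n$ are independent copies of $S_{n-1}$, Hoeffding's inequality and the Borel--Cantelli lemma show that, for any deterministic sequence $(x_n)$,
\begin{equation}\label{eq:rows}
\tfrac1n\,\big|\{i\in[n]:R_i>x_n\}\big|-\P(S_{n-1}>x_n)\to0\quad\mathrm{a.s.}
\end{equation}
The same tools give many two-step paths between any two vertices.

\begin{lemma}\label{lem:paths}
There is $c_0\in(0,1)$ such that, a.s.\ for all large $n$ and all $i,k\in[n]$, at least $c_0n$ vertices $j\in[n]\setminus\{i,k\}$ satisfy $X_{i,j},X_{j,k}\in[c_0,1/c_0]$. In particular, $\min_iR_i\ge c_0^2n$.
\end{lemma}

\begin{proof}
Choose $c_0$ so small that $\P(c_0\le X\le1/c_0)^2>c_0$. For fixed $i,k$, the number of such $j$ is binomial with at least $n-2$ trials and success probability greater than $c_0$. It is therefore less than $c_0n$ with exponentially small probability. Sum over $i$, $k$, and $n$.
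\end{proof}

Next we bound $\Delta_n(\theta)$ by a $\nu_\theta$-average of quantities that do not depend on $\theta$. Throughout the paper,
\[
f_i=n\pi_{\wh Q}(i)-1 .
\]
For a probability vector $\nu$ and a positive vector $y$, let $\nu^y$ be the probability vector proportional to $(\nu(i)y_i)_i$.

\begin{lemma}\label{lem:tilt}
\textup{(a)} Let $b>0$ and $e_i=|b/R_i-1|$. Then
\[
\Delta_n(\theta)\le\sum_{i\in[n]}\nu_\theta(i)\big((1+e_i)|f_i|+2e_i\big).
\]
\textup{(b)} If $\nu_\theta(i),\nu_\theta(j)\ge c>0$ and $\Delta_n(\theta)\le c/4$, then $|R_i/R_j-1|\le8\Delta_n(\theta)/c$.
\end{lemma}

\begin{proof}
We have $\sum_i|\nu^y(i)-\nu(i)y_i|=|1-\sum_i\nu(i)y_i|$, so the triangle inequality gives $\|\nu^y-\nu\|_{\TV}\le\sum_i\nu(i)|y_i-1|$. Now $\nu_q=\nu_\theta^y$ for $y_i=b/R_i$, and $\pi_Q=\nu_\theta^y$ for $y_i=(1+f_i)b/R_i$. Adding the two resulting bounds proves (a).

For (b), the ratios $\nu_q(j)/\nu_\theta(j)$ and $\nu_q(i)/\nu_\theta(i)$ are within $2\Delta_n(\theta)/c\le\frac12$ of $1$, and their quotient is $R_i/R_j$.
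\end{proof}

The remaining two lemmas serve the converse statements. They use the classical symmetrization method for converses to laws of large numbers; compare \cite{BK65}.

\begin{lemma}\label{lem:sym}
Let $Y_1,\dots,Y_n$ be independent, each with a median at most $m$. Let $a\in\mathbb R$, $s>0$, and $\rho=\P(|\sum_jY_j-a|>s)$. If $\rho\le\frac18$, then $\sum_j\P(Y_j>2s+m)\le16\rho$.
\end{lemma}

\begin{proof}
Let $(Y_j')$ be an independent copy of $(Y_j)$. L\'evy's inequality for symmetric summands \cite[Proposition 2.3]{LT91} gives
\[
\P\Big(\max_j|Y_j-Y_j'|>2s\Big)\le2\,\P\Big(\Big|\sum_j(Y_j-Y_j')\Big|>2s\Big)\le4\rho .
\]
By independence, $\sum_j\P(|Y_j-Y_j'|>2s)\le-\log(1-4\rho)\le8\rho$. Finally, $\P(Y_j>2s+m)\le2\,\P(Y_j-Y_j'>2s)$.
\end{proof}

Let $m_n$ be the smallest median of $S_n$. By the law of large numbers, $m_n/n\to\E X\in(0,\infty]$. Put
\[
\varphi_n(t)=\P\big(|S_n-S_n'|>tS_n'\big).
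\]

\begin{lemma}\label{lem:median}
Let $t\in(0,1]$.
\begin{enumerate}
\item[(a)] $\P(|S_n-m_n|>tm_n)\le2\varphi_n(t)$.
\item[(b)] If $\varphi_n(t/4)\le\frac1{16}$ and $tm_n>2m_1$, then $n\bar F(tm_n)\le32\,\varphi_n(t/4)$.
\item[(c)] If $\sum_NN\bar F(m_N)<\infty$, then $\E X<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The disjoint events $\{S_n>(1+t)m_n,\,S_n'\le m_n\}$ and $\{S_n<(1-t)m_n,\,S_n'\ge m_n\}$ both imply $|S_n-S_n'|>tS_n'$. This gives (a). Part (b) follows from (a) and Lemma~\ref{lem:sym} with $s=tm_n/4$.

For (c), the function $\ell(z)/z$ is continuous and decreases to $0$. For large $N$, let $z_N$ be the largest solution of $z=4N\ell(z)$, so that $z_N\uparrow\infty$. Markov's inequality for $\sum_{j\le N}(X_j\wedge z_N)$ gives $\P(S_N\ge z_N)\le\frac14$, whence $m_N\le z_N$. Since $\ell(z)=\int_0^z\bar F$,
\[
\ell(z_{2N})-\ell(z_N)\le z_{2N}\bar F(z_N)\le8N\bar F(m_N)\,\ell(z_{2N}).
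\]
The factors $8N\bar F(m_N)$ are summable, so $\ell(z_N)$ is bounded. Its limit is $\E X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tame}}\label{sec:tame}

Multiplying all edge weights by a constant changes none of our distributions. Until the proof of the converse, we therefore assume $\E X=1$. Given $n$, let $N$ be the power of $2$ with $N/2<n\le N$. We treat $f$ as a row vector and write
\[
K=\wh Q,\qquad e_i=|n/R_i-1|,\qquad h_i=|f_i|+e_i,\qquad\bar h=\frac1n\sum_{i\in[n]}h_i .
\]

We will control $h$ by quantities that depend on $N$ but not on $n$. For $i,j\in[N]$, let $Y_{i,j}=\ind\{i\ne j\}(X_{i,j}\wedge2N)$, and put
\[
g_i=\max_{N/2<m\le N}\bigg(\Big|\frac1m\sum_{j\le m}Y_{i,j}-1\Big|+\Big|\frac1m\sum_{j\le m}Y_{j,i}-1\Big|\bigg),\qquad
\beta_N=\frac{\E\big[(X\wedge2N)^2\big]}N .
\]
A deterministic sequence $(\tau_N)$ is \emph{admissible} if $0<\tau_N\le1$ for large $N$ and
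\begin{equation}\label{eq:adm}
\sum_N\frac1{\tau_N}\Big(\beta_N+\max_{i\in[N]}\E(g_i-\tau_N)_+\Big)<\infty .
\end{equation}

\begin{lemma}\label{lem:key}
Suppose that $\E X=1$. There is a constant $C$, depending only on the law of $X$, with the following property. For every admissible $(\tau_N)$ there are non-negative functions $(\xi_{N,i})_{i\in[N]}$ of the edge weights such that $\sum_N\max_i\E\,\xi_{N,i}<\infty$ and, a.s.\ for all large $n$,
\[
\bar h\le C\tau_N\qquad\text{and}\qquad h_i\le C\tau_N(1+\xi_{N,i}),\quad i\in[n].
\]
\end{lemma}

The stationarity equation bounds $h_i$ by $g_i$ plus a weighted sum of the other $h_j$. Edges of bounded weight contribute a multiple of $\bar h$ to this sum. The remaining edges have small total weight on average, but not uniformly, so we cannot iterate the inequality in $\ell^\infty$. We iterate it along self-avoiding paths, whose edges are independent. This is a form of loop erasure, in the spirit of the self-avoiding expansions of localization theory \cite{And58}.

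Let $W$ be a non-negative matrix with zero diagonal on a finite set $V$. The weight of a directed path or cycle is the product of the entries of $W$ along it. Let $G_{j,i}$ be the total weight of the self-avoiding paths from $j$ to $i$, with $G_{i,i}=1$. Let $Z_i$ be the total weight of the simple cycles through $i$.

\begin{lemma}\label{lem:saw}
Suppose that $Z_i\le1$ for all $i\in V$. If $h,s\in[0,\infty)^V$ satisfy $h_i\le s_i+\frac12\sum_jh_jW_{j,i}$ for all $i$, then $h_i\le2\sum_js_jG_{j,i}$ for all $i$.
\end{lemma}

\begin{proof}
We use induction on $|V|$, the case $|V|=1$ being clear. Fix $i$, and let $G'$ denote the path sums in $V\setminus\{i\}$. On that set, the hypotheses hold with $s_j$ replaced by $s_j+\frac12h_iW_{i,j}$. Hence $h_k\le\sum_{j\ne i}(2s_j+h_iW_{i,j})G'_{j,k}$ for $k\ne i$, and
\[
h_i\le s_i+\frac12\sum_{j,k\ne i}(2s_j+h_iW_{i,j})G'_{j,k}W_{k,i}=\sum_js_jG_{j,i}+\frac12h_iZ_i .
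\]
The claim follows because $Z_i\le1$.
\end{proof}

Fix $L$ with $\E(X;X>L)\le\frac1{32}$. From now on, $G$ and $Z$ refer to the matrix
\[
W_{i,j}=\frac8N\,Y_{i,j}\ind\{X_{i,j}>L\},\qquad i,j\in[N].
\]
Its off-diagonal entries are i.i.d., with $N\E W_{1,2}\le\frac14$ and $N\E W_{1,2}^2\le64\beta_N$.

\begin{lemma}\label{lem:moments}
Suppose that $\E X=1$. Let $\tau_N>0$, $U_j=(g_j-\tau_N)_+$, and $H_i=\sum_{j\in[N]}G_{j,i}$. There is an absolute constant $C$ such that, for all large $N$ and all $i\in[N]$,
\[
\P\Big(\max_{v\in[N]}Z_v>1\Big)\le C\beta_N,\qquad\E(H_i-2)_+\le C\beta_N,
\]
and
\[
\E\sum_{j\in[N]}U_jG_{j,i}\le C\Big(\beta_N+\max_j\E U_j\Big).
\]
\end{lemma}

\begin{proof}
In this proof, $\|\cdot\|$ is the norm of $L^2(\P)$. Let $W_1,\dots,W_m$, with $m\le N$, be distinct off-diagonal entries of $W$, and let $(\zeta_1,\dots,\zeta_m)$ be a random vector independent of them. Then
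\[
\Big\|\sum_kW_k\zeta_k\Big\|^2=(\E W_1)^2\Big\|\sum_k\zeta_k\Big\|^2+\mathrm{Var}(W_1)\sum_k\|\zeta_k\|^2\le\big(\tfrac1{16}+64\beta_N\big)\max_k\|\zeta_k\|^2 .
\]
Dominated convergence gives $\beta_N\to0$. So, for large $N$,
\begin{equation}\label{eq:contract}
\Big\|\sum_kW_k\zeta_k\Big\|\le\frac12\max_k\|\zeta_k\| .
\end{equation}

\emph{First bound.} Fix $v$. For $V\subseteq[N]\setminus\{v\}$ and $k\in[N]\setminus V$, define recursively
\[
\Gamma(k,V)=W_{k,v}+\sum_{j\in V}W_{k,j}\,\Gamma(j,V\setminus\{j\}).
\]
Then $Z_v=\Gamma(v,[N]\setminus\{v\})$. The variables $\Gamma(j,V\setminus\{j\})$, $j\in V$, involve only rows indexed by $V$, so they are jointly independent of row $k$. By \eqref{eq:contract} and induction on $|V|$, we get $\|\Gamma(k,V)\|\le2\|W_{1,2}\|$. Therefore $\sum_v\P(Z_v>1)\le\sum_v\E Z_v^2\le256\beta_N$.

\emph{Second bound.} For $V\subseteq[N]\setminus\{i\}$, define
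\[
H(i,V)=1+\sum_{j\in V}W_{j,i}\,\zeta_j,\qquad\text{where }\zeta_j=H(j,V\setminus\{j\}).
\]
Then $H_i=H(i,[N]\setminus\{i\})$. The $\zeta_j$ involve only edges inside $V$, so they are jointly independent of column $i$. By induction, $\E H(i,V)\le\frac43$. Moreover,
\[
H(i,V)-\E H(i,V)=\sum_{j\in V}W_{j,i}(\zeta_j-\E\zeta_j)+\sum_{j\in V}(W_{j,i}-\E W_{j,i})\,\E\zeta_j ,
\]
and the last sum has norm at most $11\sqrt{\beta_N}$. By \eqref{eq:contract} and induction, $\|H_i-\E H_i\|\le22\sqrt{\beta_N}$. Since $\E H_i\le\frac43$, we have $(H_i-2)_+\le(H_i-\E H_i)^2$, and the bound follows.

\emph{Third bound.} Let $k\ne j$. Replacing $Y_{j,k}$ by an independent copy $\widetilde Y$ turns $U_j$ into a variable $\widetilde U_j$ that has the same law and is independent of $W_{j,k}$. Also, $U_j\le\widetilde U_j+\frac2N(Y_{j,k}+\widetilde Y)$. Thus
\[
\E(U_jW_{j,k})\le\frac1N\Big(\frac14\E U_j+32\beta_N\Big).
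\]
The variable $U_j$ depends only on row $j$ and column $j$. A self-avoiding path from $j$ uses no entry of these except on its first edge. At most $N^l$ paths of length $l$ end at $i$, so
\[
\E\sum_jU_jG_{j,i}\le\E U_i+\sum_{l\ge1}4^{-(l-1)}\Big(\frac14\max_j\E U_j+32\beta_N\Big).\qedhere
\]
\end{proof}

It remains to control $\bar h$. As in \cite{CHR25,Cal26}, we use a lower bound on a power of $K$. Here that bound is available only outside a set of exceptional rows, and the path expansion shows that these rows are negligible.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Define
\[
\xi_i=\xi_{N,i}=(H_i-2)_++\frac1{\tau_N}\sum_{j\in[N]}U_jG_{j,i}.
\]
By Lemma~\ref{lem:moments} and \eqref{eq:adm}, both $\max_i\E\,\xi_{N,i}$ and $\P(\max_vZ_v>1)$ are summable over $N$. Consequently, a.s., $\sum_{i\in[N]}\xi_i=o(N)$ and $\max_vZ_v\le1$ for large $N$.

Hoeffding's inequality for the weights $X_{i,j}\wedge L$ shows that a.s.\ $\min_iR_i\ge n/2$ for large $n$. By \eqref{eq:rows}, the set $\mathcal B=\{i\in[n]:R_i>2n\}$ a.s.\ has size $o(n)$. Using the paths of Lemma~\ref{lem:paths} whose middle vertex is not in $\mathcal B$, we obtain, with $c_1=c_0^3/8$,
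\begin{equation}\label{eq:doeblin}
(K^2)_{i,k}\ge c_1/n,\qquad i\in[n]\setminus\mathcal B,\quad k\in[n].
\end{equation}
We work on these events with $n$ large. Unrestricted sums run over $[n]$.

\emph{Step 1: the pointwise bound.} We claim that
\begin{equation}\label{eq:elem}
e_j\le\min\Big\{1,\,2\Big|\frac1n\sum_kY_{j,k}-1\Big|\Big\},\qquad K_{j,i}\le\frac{2Y_{j,i}}n,\qquad\Big|K_{j,i}-\frac{Y_{j,i}}n\Big|\le\frac{2e_jY_{j,i}}n .
\end{equation}
Each inequality follows from $R_j\ge n/2$ when the entries of $Y$ that appear in it are untruncated. If instead $X_{j,i}>2N$ for some $i\in[n]\setminus\{j\}$, then $Y_{j,i}/n\ge2$, $K_{j,i}\le1$, and $\frac12\le e_j\le1$. These facts give the remaining cases.

Stationarity reads $1+f_i=\sum_j(1+f_j)K_{j,i}$. By \eqref{eq:elem},
\begin{equation}\label{eq:basic}
\Big|1+f_i-\frac1n\sum_jY_{j,i}\Big|\le\sum_j|f_j|K_{j,i}+\sum_j\Big|K_{j,i}-\frac{Y_{j,i}}n\Big|\le\frac2n\sum_jh_jY_{j,i}.
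\end{equation}
Split the last sum according to whether $X_{j,i}\le L$, and add the bound on $e_i$. This gives
\[
h_i\le2g_i+2L\bar h+\frac12\sum_jh_jW_{j,i}.
\]
Path and cycle sums in $[n]$ are at most those in $[N]$. Hence Lemma~\ref{lem:saw} and the inequality $g_j\le\tau_N+U_j$ yield
\begin{equation}\label{eq:point}
h_i\le4\sum_j(g_j+L\bar h)G_{j,i}\le4(\tau_N+L\bar h)(2+\xi_i).
\end{equation}

\emph{Step 2: the average.} Since $G_{i,i}=1$, we have $g_i\le\tau_N(1+\xi_i)$, and so $\sum_ig_i\le2n\tau_N$. By stationarity and \eqref{eq:elem},
\[
\|f-fK\|_1=\sum_i\Big|\sum_jK_{j,i}-1\Big|\le\sum_ig_i+\sum_j2e_j(1+g_j)\le7\sum_ig_i .
\]
As $K$ is stochastic, it follows that $\|f-fK^2\|_1\le28n\tau_N$.

Subtract $c_1/n$ from each entry of $K^2$ in the rows outside $\mathcal B$. By \eqref{eq:doeblin}, the resulting matrix is non-negative. Its row sums are $1-c_1$ outside $\mathcal B$ and $1$ on $\mathcal B$. Because $\sum_if_i=0$, we get
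\[
\|fK^2\|_1\le(1-c_1)\|f\|_1+c_1\sum_{i\in\mathcal B}|f_i|+c_1\Big|\sum_{i\notin\mathcal B}f_i\Big|\le(1-c_1)\|f\|_1+2c_1\sum_{i\in\mathcal B}h_i .
\]
Thus $\|f\|_1\le28n\tau_N/c_1+2\sum_{i\in\mathcal B}h_i$. Add $\sum_ie_i\le4n\tau_N$ and apply \eqref{eq:point} on $\mathcal B$ to find
\[
\bar h\le\Big(4+\frac{28}{c_1}\Big)\tau_N+8(\tau_N+L\bar h)\,\frac{2|\mathcal B|+\sum_i\xi_i}n .
\]
The last fraction tends to $0$, so $\bar h\le(5+28/c_1)\tau_N$ for large $n$. Inserting this in \eqref{eq:point} finishes the proof.
\end{proof}

To find admissible sequences, we use the standard truncations from the Marcinkiewicz--Zygmund strong law and from the law of the iterated logarithm \cite{dA83}.

\begin{lemma}\label{lem:adm}
Suppose that $\E X=1$. If $\E X^p<\infty$ with $1\le p<2$, then $\tau_N=\eps N^{1/p-1}$ is admissible for every $\eps\in(0,1)$. If $\E X^2<\infty$, then $\tau_N=16(\E X^2+2)\sqrt{(\log\log N)/N}$ is admissible.
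\end{lemma}

\begin{proof}
For $1\le p\le2$, summing geometric series gives
\[
\sum_NN^{-1/p}(x\wedge2N)^2\le Cx^{2-1/p}\le C(1+x^p).
\]
Hence $\sum_N\beta_N/\tau_N<\infty$ in both cases.

Put $z=N\tau_N/16$ and $D_N=\max_{m\le N}|\sum_{j\le m}((X_j\wedge2N)-1)|$. Allowing for the missing diagonal term, $g_i\le\frac2N(D'+D''+2)$, where $D'$ and $D''$ are distributed as $D_N$. Since $z\to\infty$, it suffices to prove that $\sum_Nz^{-1}\E(D_N-2z)_+<\infty$.

For $y\le N$, let $X_j^*=(X_j\wedge2N)-(X_j\wedge y)$ and $M_N=\max_{m\le N}|\sum_{j\le m}((X_j\wedge y)-\ell(y))|$. Then
\[
D_N\le M_N+N\E(X-y)_++\sum_{j\le N}X_j^* .
\]
We take $y=N^{1/p}$ if $p<2$, and $y=\sqrt{N/\lambda}$ with $\lambda=\log\log N$ if $p=2$. In both cases $N\E(X-y)_+\le Ny^{1-p}\E(X^p;X>y)=o(z)$. It remains to show that
\begin{equation}\label{eq:two}
\sum_Nz^{-1}\E(M_N-z)_+<\infty\qquad\text{and}\qquad\sum_Nz^{-1}N\E X_1^*<\infty .
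\end{equation}

Let $p<2$, so that $z=\eps y/16$. Doob's inequality bounds the terms of the first series by $z^{-2}\E M_N^2\le4Nz^{-2}\E[(X\wedge y)^2]$. These are summable because $\sum_NN^{1-2/p}(x\wedge N^{1/p})^2\le Cx^p$. If $p>1$, the second series converges because $\sum_NN^{1-1/p}x\,\ind\{x>N^{1/p}\}\le Cx^p$. If $p=1$, it converges because $\E X_1^*\le N\bar F(N)$.

Let $p=2$, so that $z=(\E X^2+2)\lambda y$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ and Doob's $L^2$ inequality give $\E e^{M_N/y}\le8e^{\lambda\E X^2}$. Therefore
\[
\E(M_N-z)_+\le y\,\E e^{(M_N-z)/y}\le8y(\log N)^{-2},
\]
and the first series in \eqref{eq:two} converges. The second is at most $\sum_Ny\,\E(X;X>y)$. This is at most $C\E X^2$, since $y$ grows geometrically along the powers of $2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Let $\theta$ be tame and $(\tau_N)$ admissible. Eventually $e_i\le1$ for all $i$, so Lemmas~\ref{lem:tilt}(a) and~\ref{lem:key} show that, a.s.\ for large $n$,
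\[
\Delta_n(\theta)\le2\sum_{i\in[n]}\nu_\theta(i)h_i\le2C\tau_N\Big(1+\sum_{i\in[N]}a_{N,i}\,\xi_{N,i}\Big),\qquad
a_{N,i}=\frac{\theta_i^{-1}}{\sum_{j\le\max\{i,N/2\}}\theta_j^{-1}} .
\]
By \eqref{eq:tame}, $\E\sum_{i\in[N]}a_{N,i}$ is bounded in $N$. Since $\theta$ is independent of the edge weights, $\sum_N\E\sum_ia_{N,i}\xi_{N,i}<\infty$, and so $\sum_ia_{N,i}\xi_{N,i}\to0$ a.s. Thus $\limsup_n\Delta_n(\theta)/\tau_N\le2C$ a.s., where $C$ does not depend on $(\tau_N)$. Lemma~\ref{lem:adm} now gives (b), and it gives \eqref{eq:MZ} upon letting $\eps\downarrow0$ along a sequence.

For the converse, we make no assumption on $\E X$. Let $t_n=n^{-(1-1/p)}$, and suppose that \eqref{eq:MZ} holds for the stated $\theta$. Let $E_N$ be the event that $\sum_{i\le N+1}\theta_i^{-1}\le bN^2$ and that $\theta_i\le N^{-2}$ for at least two indices $i\in(N/2,N]$. The number of such indices converges in law to a Poisson variable of mean $\frac12$. Also, $\E(\theta_1^{-1}\wedge x)\le2\sqrt x$, so the first requirement fails with probability at most $4/\sqrt b$. We can thus fix $b,c>0$ such that $\P(E_N)\ge c$ for all large $N$.

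Condition on $\theta$. For each $N$ such that $E_N$ occurs, choose two of these indices, $i$ and $j$, and consider the system of size $n=N+1$. There $\nu_\theta(i),\nu_\theta(j)\ge1/b$, so Lemma~\ref{lem:tilt}(b) gives $R_i/R_j=1+o(t_N)$ a.s.\ along these $N$. The pair $(R_i,R_j)$ has the law of $(S_N,S_N')$, and different $N$ use different rows. By the second Borel--Cantelli lemma,
\[
\Phi=\sum_N\ind_{E_N}\,\varphi_N(t_N/4)<\infty\quad\mathrm{a.s.}
\]
Choose $x$ with $\P(\Phi>x)\le c/2$. Then $x\ge\E(\Phi;\Phi\le x)\ge\frac c2\sum_N\varphi_N(t_N/4)$.

Since $t_Nm_N\to\infty$, Lemma~\ref{lem:median}(b) gives $\sum_NN\bar F(t_Nm_N)<\infty$. As $t_N\le1$, Lemma~\ref{lem:median}(c) shows that $\E X<\infty$, so $m_N=O(N)$. Hence $\sum_NN\bar F(C'N^{1/p})<\infty$ for some $C'$, which means that $\E X^p<\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sup}}\label{sec:sup}

We keep the notation of Section~\ref{sec:tame}. For $\E X=1$, put
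\[
d_n=\max_{i\in[n]}\big(|R_i/n-1|+|T_i/n-1|\big).
\]
A lemma of Bai and Yin \cite[Lemma 2]{BY93} states that, if $\alpha\in(\frac12,1]$ and an i.i.d.\ array $(\zeta_{i,j})$ has $\E|\zeta_{1,1}|^{2/\alpha}<\infty$, then $\max_{i\le n}|\sum_{j\le n}(\zeta_{i,j}-\E\zeta_{1,1})|=o(n^\alpha)$ a.s. The diagonal terms may be omitted, because $\max_{i\le n}|\zeta_{i,i}|=o(\sqrt n)$ a.s.

The bound on $\bar h$ in Lemma~\ref{lem:key} lets us identify the leading term of $f_i$, uniformly in $i$.

\begin{lemma}\label{lem:linear}
Suppose that $\E X=1$ and $\E X^2<\infty$. Let $(s_n)$ be a positive deterministic sequence such that $d_n=O(s_n)$ a.s.\ and $\sqrt{(\log\log n)/n}=o(s_n)$. Then
\[
\max_{i\in[n]}\big|f_i-(T_i/n-1)\big|=o(s_n)\quad\mathrm{a.s.}
\]
\end{lemma}

\begin{proof}
By the Bai--Yin lemma, eventually $\max_iR_i\le2n$, so no entry in \eqref{eq:basic} is truncated. Split the last sum there at an arbitrary level $x$, and apply the same lemma to $X_{j,i}\ind\{X_{j,i}>x\}$. We get, a.s.,
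\begin{equation}\label{eq:split}
\max_i\big|f_i-(T_i/n-1)\big|\le2x\bar h+\big(2\E(X;X>x)+o(1)\big)\max_ih_i .
\end{equation}
Lemmas~\ref{lem:key} and~\ref{lem:adm} give $\bar h=o(s_n)$. Taking $x=L$, we find that eventually $\max_ih_i\le2d_n+o(s_n)+\frac12\max_ih_i$. Hence $\max_ih_i=O(s_n)$. Now divide \eqref{eq:split} by $s_n$, let $n\to\infty$, and then let $x\to\infty$ through the integers.
\end{proof}

For part (b) we also need the extremes of the row and column sums.

\begin{lemma}\label{lem:extreme}
Suppose that $\E X=1$ and $\E X^4<\infty$. For real $(a,b)\ne(0,0)$, let $J_{i,j}=a(X_{j,i}-1)+b(X_{i,j}-1)$ and $v=(a^2+b^2)\sigma^2$. Then
\[
\max_{i\in[n]}\sum_{j\in[n]\setminus\{i\}}J_{i,j}\sim\sqrt{2vn\log n}\quad\mathrm{a.s.}
\]
\end{lemma}

\begin{proof}
For fixed $i$, the variables $(J_{i,j})_{j\ne i}$ are i.i.d., centered, and of variance $v$. Fix $\eps\in(0,\frac12)$, and let $M$ run through the integers $\lceil(1+\eps)^k\rceil$. The fourth moment gives $\sum_MM^2\,\P(|J_{1,2}|>\sqrt M)<\infty$. The probability that some $i\le M$ has two indices $j\in[M]\setminus\{i\}$ with $|J_{i,j}|>M^{2/5}$ is $O(M^3M^{-16/5})$, which is also summable. So, a.s.\ for large $M$, replacing each $J_{i,j}$ by the centered version $\widetilde J_{i,j}$ of $J_{i,j}\ind\{|J_{i,j}|\le M^{2/5}\}$ changes every sum with $i\le n\le M$ by at most $\sqrt M+O(M^{-1/5})$. The maximal form of Bernstein's inequality gives
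\[
\P\Big(\max_{i,n\le M}\sum_{j\in[n]\setminus\{i\}}\widetilde J_{i,j}>(1+\eps)\sqrt{2vM\log M}\Big)\le M^{1-(1+\eps)^2+o(1)} .
\]
This is summable over $M$. Since $\eps$ is arbitrary, the upper bound follows.

For the lower bound we use a theorem of Rubin and Sethuraman \cite{RS65}. It states that a sum of $n$ i.i.d.\ centered variables, with variance $v$ and a finite absolute moment of some order greater than $c^2+2$, exceeds $c\sqrt{vn\log n}$ with probability $n^{-c^2/2+o(1)}$, for fixed $c>0$. Take $c^2=2(1-2\eps)$ and $m=\lfloor n^{1-\eps}\rfloor$. The sums $\sum_{m<j\le n}J_{i,j}$, $i\in[m]$, are independent. The probability that none exceeds $c\sqrt{v(n-m)\log(n-m)}$ is thus at most $\exp(-n^{\eps+o(1)})$, which is summable over $n$. By the upper bound applied to $\pm J$, the omitted sums over $j\in[m]\setminus\{i\}$ are a.s.\ $O(\sqrt{m\log m})$, uniformly in $i\in[m]$. Let $\eps\downarrow0$.
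\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
As $\theta$ varies, each of $\nu_q$ and $\nu_\theta$ runs through all positive probability vectors. The two suprema therefore equal $\sup_\nu\|\nu^y-\nu\|_{\TV}$, with
\begin{equation}\label{eq:y}
y_i=1+f_i\quad\text{for }\nu_q,\qquad\qquad y_i=(1+f_i)\,n/R_i\quad\text{for }\nu_\theta .
\end{equation}
Write $y^+=\max_iy_i$, $y^-=\min_iy_i$, and $\bar y=\sum_i\nu(i)y_i$. Then $\|\nu^y-\nu\|_{\TV}=\sum_i\nu(i)|y_i-\bar y|/(2\bar y)$. A mean absolute deviation is at most half the range, with equality for mass $\frac12$ at each extreme. Hence
\begin{equation}\label{eq:range}
\frac{y^+-y^-}{2(y^++y^-)}\le\sup_\nu\|\nu^y-\nu\|_{\TV}\le\frac{y^+-y^-}{4y^-}.
\end{equation}

\emph{Part (b).} Normalize so that $\mu=1$, and let $s_n=\sqrt{(\log n)/n}$. Lemma~\ref{lem:extreme} gives $d_n=O(s_n)$. By Lemma~\ref{lem:linear}, the vectors in \eqref{eq:y} equal $T_i/n+o(s_n)$ and $1+(T_i-R_i)/n+o(s_n)$, uniformly in $i$. By Lemma~\ref{lem:extreme}, their ranges are asymptotic to $2\sqrt2\,\sigma s_n$ and $4\sigma s_n$. Now apply \eqref{eq:range}.

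\emph{Part (a), sufficiency.} Assume (i) and normalize so that $\E X=1$. The Bai--Yin lemma with $\alpha=2/p$ gives $d_n=o(t_n)$. Lemma~\ref{lem:linear} with $s_n=t_n$ then gives $\max_ih_i=o(t_n)$. Statements (ii)--(iv) follow from Lemma~\ref{lem:tilt}(a).

\emph{Part (a), necessity.} We show that each of (ii)--(iv) implies
\begin{equation}\label{eq:goal}
\sum_{n\ge1}n\bar F(t_nm_n)<\infty .
\end{equation}
This suffices. Indeed, $t_n\le1$, so Lemma~\ref{lem:median}(c) gives $\E X<\infty$ and $m_n=O(n)$. Then $\sum_nn\bar F(Cn^{2/p})<\infty$ for some $C$, which is equivalent to (i).

Assume (iv). Here $\nu_\theta(n),\nu_\theta(n-1)\ge\frac14$, so Lemma~\ref{lem:tilt}(b) gives $R_n/R_{n-1}=1+o(t_n)$ a.s., with both row sums taken in the system of size $n$. These pairs of row sums are independent along the even integers, and also along the odd integers. The second Borel--Cantelli lemma gives $\sum_n\varphi_n(t_n/4)<\infty$, and Lemma~\ref{lem:median}(b) gives \eqref{eq:goal}.

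Assume (iii). By \eqref{eq:range}, the second vector in \eqref{eq:y} has $y^+/y^-=1+o(t_n)$. Stationarity at vertex $n$ reads $y_nR_n=\sum_{j<n}y_jX_{j,n}$, so $T_n/R_n=1+o(t_n)$ a.s. The pairs $(T_n,R_n)$, each taken in the system of size $n$, are independent and distributed as $(S_{n-1},S'_{n-1})$. We conclude as before.

Assume (ii). In the same way, \eqref{eq:range} and stationarity give $\sum_{j<n}K_{j,n}=1+o(t_n)$ a.s. Let $\mathcal F_n=\sigma(X_{i,j}:i,j\le n)$. By L\'evy's conditional Borel--Cantelli lemma, the probabilities
\[
\rho_n=\P\Big(\Big|\sum_{j<n}K_{j,n}-1\Big|>\frac{t_n}5\ \Big|\ \mathcal F_{n-1}\Big)
\]
are a.s.\ summable. We have $K_{j,n}=X_{j,n}/(X_{j,n}+R_j^-)$, where $R_j^-$ is the row sum in the system of size $n-1$. Given $\mathcal F_{n-1}$, these variables are independent. By Lemma~\ref{lem:paths}, they have medians at most $m_1/\min_jR_j^-=O(1/n)=o(t_n)$. So Lemma~\ref{lem:sym} gives, a.s.\ for large $n$,
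\[
\sum_{j<n}\P(K_{j,n}>t_n/2\mid\mathcal F_{n-1})\le16\rho_n .
\]
By \eqref{eq:rows}, eventually at least $n/3$ indices $j<n$ have $R_j^-\le m_n$. For these, $X_{j,n}>t_nm_n$ implies $K_{j,n}>t_n/2$. Hence $n\bar F(t_nm_n)\le48\rho_n$ eventually, and \eqref{eq:goal} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:slow}}\label{sec:slow}

We rely on the classical theory of relative stability; see \cite[Sections 8.8 and 8.15]{BGT87} and \cite{OB80}. For $X\ge0$ not a.s.\ zero, the following are equivalent:
\begin{enumerate}
\item[(R1)] $\ell$ is slowly varying;
\item[(R2)] $S_n/b_n\to1$ in probability for some constants $b_n>0$;
\item[(R3)] $\max_{j\le n}X_j/S_n\to0$ in probability.
\end{enumerate}
When they hold, $b_n\sim n\ell(b_n)$. In this section, $K$ is either $P$ or $\wh Q$, and $\|\cdot\|_2$ is the Euclidean norm. The main step is the following estimate.

\begin{lemma}\label{lem:l2}
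If $\ell$ is slowly varying, then $\frac1n\sum_{i\in[n]}(n\pi_K(i)-1)^2\to0$ a.s.
\end{lemma}

We first show that a walk started from $u$ stays nearly uniform for $n^{1/5}$ steps, and then that this is long enough to approximate $\pi_K$. For the first part we express high moments in terms of several walks run in the same environment, a technique that we take from Bordenave, Caputo, and Salez \cite{BCS19}.

\begin{lemma}\label{lem:collide}
If $\ell$ is slowly varying, then $\max_{0\le t\le n^{1/5}}n\|uK^t\|_2^2\to1$ a.s.
\end{lemma}

\begin{proof}
The quantity is at least $1$ by the Cauchy--Schwarz inequality. By (R3),
\[
\kappa_n=\E\sum_jK_{1,j}^2\le\E\max_jK_{1,j}\to0 .
\]
Fix $t\le n^{1/5}$, and put $r=\lceil(\log n)^2\rceil$ and $M=2r(t+1)$. Given $K$, run $r$ pairs of independent $t$-step walks started from $u$. Then $\E\|uK^t\|_2^{2r}$ is the probability, averaged over $K$, that the two walks in every pair end at the same vertex.

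Reveal the walks one after another, a move at a time, without revealing $K$. The choice of a starting point counts as the move at time $0$. A move is \emph{new} if it is such a choice or if it uses a directed edge not traversed before. A \emph{collision} is a new move to a vertex visited before.

Given the history, the rows of $K$ are independent, and the law of row $v$ is tilted by $\prod_wK_{v,w}^{n_{v,w}}$, where $n_{v,w}$ counts the traversals of $(v,w)$. Its entries at the untraversed permitted targets, of which there are at least $n-M$, remain exchangeable. We use two consequences.
\begin{itemize}
\item The conditional probability of a new move to a specified vertex is at most $1/(n-M)$. So that of a collision is at most $M/(n-M)$.
\item If $v$ has been left exactly once, along $(v,w)$, then a walk at $v$ repeats this edge with conditional probability $\E K_{v,w}^2/\E K_{v,w}=\kappa_n$.
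\end{itemize}

Consider one pair, given the history of the earlier pairs. The probability that it makes at least two collisions is at most $(2t+2)^2M^2/(n-M)^2=o(1/n)$. Suppose that it makes at most one, and that its two walks end at the same vertex. A move out of a previously unvisited vertex is new, so a walk without collisions visits only previously unvisited vertices. The second walk must therefore make the only collision. The first walk then traces a self-avoiding path $v_0,\dots,v_t$ that is disjoint from all earlier walks.

Before the collision, the only traversed edges that touch this path are its own. So the second walk can enter the path only through its collision, and it cannot return after leaving. To be at $v_t$ at time $t$, it must make a new move to $v_s$ at time $s$, for some $s\le t$, and then repeat the last $t-s$ edges of the path. This has probability at most $\sum_{s\le t}\kappa_n^{t-s}/(n-M)$.

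Multiplying over the pairs gives, uniformly in $t\le n^{1/5}$,
\[
\E\Big[\big(n\|uK^t\|_2^2\big)^r\Big]\le\Big(\frac n{(n-M)(1-\kappa_n)}+o(1)\Big)^r=(1+o(1))^r .
\]
By Markov's inequality, for each $\eps>0$ the probability that $n\|uK^t\|_2^2>1+\eps$ decays faster than any power of $n$. Sum over $t$ and $n$.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $\bar K=\frac1{120}\sum_{t=2}^{121}K^t$. If $\ell$ is slowly varying, then there is $c>0$ such that, a.s.\ for all large $n$, every entry of $\bar K$ is at least $cn^{-1-2/15}$.
\end{lemma}

\begin{proof}
Let $\delta=\frac1{30}$ and $N/2<n\le N$. Call $(i,j)\in[N]^2$ \emph{giant} if $X_{i,j}>N^{1+\delta}$. Since $\ell(x)=x^{o(1)}$, for large $N$ we have
\[
N\bar F(N^{1+\delta})\le N^{-\delta}\ell(N^{1+\delta})\le N^{-\delta/2}.
\]
We claim that, a.s.\ for all large $N$:
\begin{enumerate}
\item[(1)] no directed walk consists of $120$ giant edges;
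\item[(2)] at most $N^{1-\delta/4}$ rows contain a giant edge;
\item[(3)] the non-giant weights in each row sum to at most $N^{1+2\delta}$.
\end{enumerate}
The expected number of giant cycles, including loops, is at most $\sum_{l\ge1}N^{-l\delta/2}$. The expected number of giant self-avoiding paths of length $120$ is at most $N^{1-60\delta}=N^{-1}$. By Markov's inequality, (2) fails with probability at most $N^{-\delta/4}$. If $\Sigma$ is one of the sums in (3), then $e^x\le1+2x$ on $[0,1]$ gives $\E\exp(\Sigma/N^{1+\delta})\le e^2$. So (3) fails with probability at most $N\exp(2-N^\delta)$. All of these bounds are summable over $N$, which proves the claim.

Let $s_j$ be the probability that a step of $K$ from $j$ uses a non-giant edge. By (3), $K_{j,l}\ge s_jX_{j,l}N^{-1-2\delta}$ for every non-giant $(j,l)$ with $l\ne j$. Use the paths of Lemma~\ref{lem:paths} whose middle vertex $l$ has no giant edge in its row, so that $s_l=1$. By (2), for large $n$ and all $j,k\in[n]$,
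\[
(K^2)_{j,k}\ge\tfrac12c_0^3\,n\,N^{-2-4\delta}s_j .
\]
By (1), at least one of the first $120$ steps of any walk is non-giant. Thus $\sum_{t=0}^{119}\sum_j(K^t)_{i,j}s_j\ge1$ for every $i$. Combining the last two inequalities proves the lemma, as $4\delta=\frac2{15}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:l2}]
The distribution $\pi_K$ is invariant for $\bar K$. Let $k=\lceil n^{1/6}\rceil$. By Lemma~\ref{lem:mix} and Doeblin's contraction bound, a.s.\ for large $n$,
\[
\|u\bar K^k-\pi_K\|_{\TV}\le(1-cn^{-2/15})^k\le\exp(-cn^{1/30}).
\]
The vector $u\bar K^k$ is a convex combination of vectors $uK^t$ with $t\le121k\le n^{1/5}$. Lemma~\ref{lem:collide} therefore gives $\sqrt n\,\|\pi_K\|_2\le1+o(1)$ a.s. It remains to note that $\frac1n\sum_i(n\pi_K(i)-1)^2=n\|\pi_K\|_2^2-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Assume (i). Statement (iv) follows from Lemma~\ref{lem:l2} and the Cauchy--Schwarz inequality.

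For (ii) and (iii), we must also control small row sums. Let $b_n$ be as in (R2), and now put $e_i=|b_n/(R_i\vee1)-1|$. Since $1-e^{-x}\ge\frac12(x\wedge1)$ for $x\ge0$, every $z>0$ satisfies
\[
\P(R_1\le z)\le e\,\big(\E e^{-X/z}\big)^{n-1}\le\exp\Big(1-\frac{(n-1)\ell(z)}{2z}\Big).
\]
Potter's bound for slowly varying functions \cite[Theorem 1.5.6]{BGT87} gives $\ell(b_n/y)\ge cy^{-1/2}\ell(b_n)$ for $1\le y\le b_n$. Taking $z=b_n/y$ and using $b_n\sim n\ell(b_n)$, we find that
\[
\P\big(b_n/(R_1\vee1)\ge y\big)\le\exp(1-c'\sqrt y\,),\qquad y\ge1,
\]
for all large $n$, the left side being zero when $y>b_n$. So each moment of $e_1$ is bounded in $n$, and (R2) gives $\E e_1^2\to0$. For each $n$ the $e_i$ are i.i.d., so the fourth central moment of $\frac1n\sum_ie_i^2$ is $O(n^{-2})$. Hence $\frac1n\sum_ie_i^2\to0$ a.s.

Put $w_i=(1+e_i)|f_i|+2e_i$ and $\bar w=\frac1n\sum_iw_i$. By Lemma~\ref{lem:l2} and the Cauchy--Schwarz inequality, $\bar w\to0$ a.s. Eventually $\min_iR_i\ge1$, and then Lemma~\ref{lem:tilt}(a) gives $\Delta_n(\theta)\le\sum_i\nu_\theta(i)w_i$. This proves (iii).

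For (ii), fix $\eps>0$. Let $E_n$ be the event that $\min_iR_i\ge1$, that $\wh Q$ is irreducible, and that $\bar w\le\eps$. Then $\P(E_n)\to1$. The event $E_n$ is invariant under relabeling the vertices, so $\E(w_i;E_n)=\E(\bar w;E_n)\le\eps$ for every $i$. If $\theta$ is independent of the edge weights, it follows that $\E(\Delta_n(\theta);E_n)\le\eps$. This proves (ii).

Conversely, suppose that $\Delta_n(\theta)\to0$ in probability for $\theta\equiv1$, as is the case under (ii) or (iii). Then $\|\nu_q-u\|_{\TV}\to0$ in probability. Setting $\nu_q=u$ where it is undefined, exchangeability gives
\[
\E|n\nu_q(i)-1|=2\,\E\|\nu_q-u\|_{\TV}\to0,\qquad i=1,2 .
\]
Hence $R_1/R_2\to1$ in probability, that is, $\varphi_n(t)\to0$ for every $t>0$. By Lemma~\ref{lem:median}(a), (R2) holds with $b_n=m_n$ for large $n$. This gives (i).

Finally, suppose that $\|\pi_P-u\|_{\TV}\to0$ in probability. Since $\|uP-u\|_{\TV}\le2\|\pi_P-u\|_{\TV}$, exchangeability gives
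\[
\E\Big|\sum_{j\in[n]}P_{j,1}-1\Big|=2\,\E\|uP-u\|_{\TV}\to0 .
\]
The $P_{j,1}$ are i.i.d.\ with mean $1/n$, and so with median at most $2/n$. Lemma~\ref{lem:sym} shows that $n\,\P(P_{1,1}>\eps)\to0$ for every $\eps>0$. By a union bound, $\max_jP_{1,j}\to0$ in probability. This is (R3), and (i) follows.
\end{proof}

\end{document}
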